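# PROJECTION AND PROXIMAL STEPS FOR EQUILIBRIUM PROBLEMS: A DICHOTOMY FOR THE RATE OF THE GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal-like method with most violated constraint control for equilibrium problems in $\mathbb R^n$. Its parameter $\alpha_k$ may be infinite, which gives the unrelaxed projection onto a level set. We assume that the associated convex feasibility problem is solvable and that the bifunction is uniformly Lipschitz in its second argument, but we assume no error bound. For nondecreasing parameters there is a dichotomy. If $\log\alpha_k/\log k\to0$, the dual gap of the current iterate decays at a polynomial rate in every dimension. Otherwise, in some fixed dimension, it can decay arbitrarily slowly along a subsequence on monotone problems. For the projection method, dimension five suffices. For parameters bounded away from $0$ and $\infty$, and $n\ge5$, the best exponent lies between $2^{-14n-2}$ and $2^{3-n}$.

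*2020 Mathematics Subject Classification.* 90C33, 90C25, 65K15.

*Key words and phrases.* Equilibrium problems, projection method, proximal-like method, dual gap, last iterate.

## 1. Introduction

Throughout, $K\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f$ is a continuous real function on $K\times K$ such that

**P1.** $f$ vanishes on the diagonal;

**P2.** $f$ is convex in its second argument.

The equilibrium problem (EP) asks for $\bar x\in K$ with $f(\bar x,\cdot)\ge0$ on $K$. The associated convex feasibility problem (CFP) asks for a common point of the sets
$$L_f(y):=\{x\in K: f(y,x)\le0\},\qquad y\in K.$$
Solutions of CFP solve EP, and the two problems are equivalent for pseudomonotone $f$ [7, Theorem 2.1]. Progress is measured by the dual gap
$$G(x):=\sup_{y\in K}f(y,x)\ge0,$$
whose zeros are the solutions of CFP.

Iusem and Sosa [7] solve CFP by projecting onto the level set of a most violated constraint. Bao, Fang and Li [2] replace this projection by a proximal step. The following scheme contains both steps.

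**Algorithm 1.1.**

**Step 0:** Fix $\eta\in(0,1]$, $\{\alpha_k\}\subseteq(0,+\infty]$ and $x^0\in K$, and let $k:=0$.

**Step 1:** Choose $y^k\in K$ with $f(y^k,x^k)\ge\eta\,G(x^k)$.

**Step 2:** If $\alpha_k=+\infty$, let $x^{k+1}$ be the projection of $x^k$ onto $L_f(y^k)$. Otherwise let
$$x^{k+1}:=\arg\min_{x\in K}\Big\{[f(y^k,x)]_++\frac1{2\alpha_k}\|x-x^k\|^2\Big\}.\tag{1.1}$$

**Step 3:** Increase $k$ by one and return to Step 1.

We call any sequence so generated a *run*. A run is *exact* if every $y^k$ maximizes $f(\cdot,x^k)$; an exact run is a run for every $\eta$.

For $\eta<1$ and parameters bounded away from $0$ and $\infty$, this is Algorithm 1.3 of [2]. Algorithm 1.2 of [2] and the method of [7] look for $y^k$ only in
$$C_k:=\{y\in K:\|y\|\le1+\max_{j\le k}\|x^j\|\}.$$
When $C_0=K$, their exact, unrelaxed versions are the cases $\eta=1$ with finite and infinite $\alpha_k$, respectively.

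In [2] the proximal step is introduced to save computation. Under two error bound conditions, linear convergence is proved there by showing that the proximal step eventually coincides with the projection. The experiments there favour large $\alpha_k$. This suggests a question:

*Without error bounds, does the proximal term give a guarantee that the projection lacks, and how large can $\alpha_k$ be before that guarantee is lost?*

We assume that $\underline\alpha:=\inf_k\alpha_k>0$, together with the following condition.

**P3.** CFP has a solution $x^*$ with $\|x^0-x^*\|\le1$, and every $f(y,\cdot)$ is $1$-Lipschitz on $K\cap\bar{\mathbf B}(x^*,1)$.

The constants are a normalization: a radius $R$ and a Lipschitz constant $l$ reduce to P3 upon replacing $G$ by $G/(lR)$ and $\alpha_k$ by $\alpha_kl/R$.

The usual Fejér argument gives $\sum_kG(x^k)^2<\infty$ for both kinds of step, so the best of the first $N$ iterates has gap $O(N^{-1/2})$ in either case. However, the gap is not monotone along a run, and the two steps differ in how late a large gap can return. For given $\eta$ and $\{\alpha_k\}$, let $E_n(N)$ be the supremum of $G(x^N)$ over all problems in $\mathbb R^n$ satisfying P1–P3 and all runs. We prove the following.

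**(a)** If $\{\alpha_k\}$ is bounded, then for $n\ge5$ and $N\ge1$,
$$c_1N^{-2^{3-n}}\le E_n(N)\le c_2N^{-2^{-14n-2}},$$
where $c_1,c_2>0$ do not depend on $n$ or $N$.

**(b)** If $\{\alpha_k\}$ is nondecreasing, then $E_n(N)\to0$ for every $n$ if and only if $\log\alpha_k/\log k\to0$. In that case the decay is polynomial. In the opposite case there is a dimension in which, for any $\delta_k\to0$, a single problem has a run with $G(x^k)\ge\delta_k$ infinitely often. For the projection method this dimension can be taken to be five.

The lower bounds are attained by exact runs on convex–concave saddle problems, whose feasible sets may be large or unbounded. If $\eta<1$, they are also attained, in about twice the dimension, on bilinear games inside the unit ball.

The closest earlier results concern steps built from a linearization. Zamani and Glineur [9] showed that the last iterate of the subgradient method with Polyak's step size has exact dimension-free order $N^{-1/4}$. Beretta, Cesari, Colomboni and Paudice [3] showed that the best constant step size gives order $\sqrt{\min\{n,\log N\}/N}$. In both cases the exponent does not deteriorate with the dimension.

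Step (1.1) is a truncated model step in the sense of Asi and Duchi [1]. Its projection form appears in the Polyak minorant method of Devanathan and Boyd [5], who prove convergence of the violation to zero and a linear rate under sharpness. We know of no earlier last-iterate rate for Algorithm 1.1 under P1–P3 alone.

Two ideas below come from elsewhere. Past iterates are used as comparison points, as in Shamir and Zhang [8] and in [3]. Our geometric lemma is related to a theorem of Conroy et al. [4]: a sequence of distinct points of $\mathbb R^n$ in which each step approaches all the other points has at most $8n$ terms. Their proof, like ours, uses the near-orthogonality of successive differences. Our sequences approach only the *earlier* points, and only approximately, so we prove a version for this weaker hypothesis.

Section 2 contains two preliminary lemmas, and Section 3 proves the upper bound. Slow runs are constructed in Section 4. Section 5 derives the lower bounds and the dichotomy.

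## 2. Notations and preliminaries

We write $[s]_+:=\max\{s,0\}$, denote closed balls by $\bar{\mathbf B}(x,r)$, and put
$$B:=\eta^{-2}\Big(1+\frac1{2\underline\alpha}\Big).$$
Under P3, the function $G$ is $1$-Lipschitz on $K\cap\bar{\mathbf B}(x^*,1)$ and takes values in $[0,1]$ there.

**Lemma 2.1.** *Assume P3. Every run stays in $\bar{\mathbf B}(x^*,1)$ and satisfies $\sum_kG(x^k)^2\le B$. If $\alpha_k<\infty$, then*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\alpha_kG(z)\quad\text{for each }z\in K.\tag{2.1}$$

*Proof.* Let $h_k:=\|x^{k+1}-x^k\|$ and $p_k:=[f(y^k,x^{k+1})]_+$. Strong convexity in (1.1) gives the three-point inequality (cf. [6, Lemma 4.1])
$$\|x^{k+1}-z\|^2+h_k^2+2\alpha_kp_k\le\|x^k-z\|^2+2\alpha_k[f(y^k,z)]_+,$$
which implies (2.1). For $\alpha_k=\infty$ we have $p_k=0$, and the inequality holds at $z=x^*$ with the terms containing $\alpha_k$ omitted.

Taking $z=x^*$, we see that the run stays in the ball and that $\sum_k(h_k^2+2\underline\alpha p_k)\le1$. Moreover, $p_k\le1$ and $\eta G(x^k)\le h_k+p_k$. By the Cauchy–Schwarz inequality,
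$$G(x^k)^2\le B(h_k^2+2\underline\alpha p_k^2)\le B(h_k^2+2\underline\alpha p_k).$$
Summing over $k$ finishes the proof. □

The dimension enters only through the next lemma, in which the points are numbered backwards in time.

**Lemma 2.2.** *Let $q_0,\dots,q_\nu\in\mathbb R^n$ and $\sigma>0$. For $1\le i\le j\le\nu$ put*
$$a_{ij}:=\|q_j-q_i\|^2-\|q_j-q_{i-1}\|^2.$$
*Suppose that, for each $j=1,\dots,\nu$,*
$$\|q_j-q_{j-1}\|\ge\sigma\qquad\text{and}\qquad\sum_{i<j}[-a_{ij}]_+\le\frac{\sigma^2}{100}.\tag{2.2}$$
*Then $\nu<14n$.*

*Proof.* Let $v_i:=q_i-q_{i-1}$, $s_i:=\|v_i\|$ and $u_i:=v_i/s_i$. Expanding the squares gives
$$a_{ii}=-s_i^2,\qquad 2\langle v_i,v_j\rangle=a_{i,j-1}-a_{ij}\quad(i<j).\tag{2.3}$$
Put $c_{ij}:=[a_{ij}]_+/(2s_i)$ for $i<j$. We first show that, for each $J$,
$$Q^2:=\sum_{i<J}c_{iJ}^2\le\tfrac{100}{99}s_J^2.\tag{2.4}$$

Define $\gamma_{J+1}:=0$, $\gamma_J:=1$, and $\gamma_i:=\max\{\gamma_{i+1},c_{iJ}/s_i\}$ for $i<J$. By (2.3) and summation by parts in $j$,
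$$0\le\Big\|\sum_{i\le J}\gamma_iv_i\Big\|^2=\sum_{i\le J}\gamma_i(\gamma_i-\gamma_{i+1})s_i^2-\sum_{i<j\le J}\gamma_i(\gamma_j-\gamma_{j+1})a_{ij}.$$
For $i<J$, either $\gamma_i=\gamma_{i+1}$ or $\gamma_is_i=c_{iJ}$. Hence the first sum on the right is at most $Q^2+s_J^2$.

In the second sum, keep the positive parts of the terms with $j=J$ and bound all negative parts by (2.2). This shows that the second sum is at least
$$\sum_{i<J}\gamma_i[a_{iJ}]_+-\frac{\gamma_1^2\sigma^2}{100}\ge2Q^2-\frac{\gamma_1^2\sigma^2}{100}.$$
Since $\gamma_1\sigma\le\max\{s_J,Q\}$, we obtain $Q^2\le s_J^2+\max\{s_J,Q\}^2/100$, and (2.4) follows.

Now let $j\ge2$. Since $\|q_j-q_{j-2}\|^2=s_j^2-a_{j-1,j}\le1.01s_j^2$, the triangle inequality gives $s_{j-1}\le2.005s_j$. By (2.3) and (2.2), the vector $(\langle u_i,v_j\rangle)_{i\le j-2}$ differs from $(c_{i,j-1}-c_{ij})_{i\le j-2}$ by at most $\sigma/100$ in norm. The $c_{ij}$ are nonnegative, so (2.4) yields
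$$\Big(\sum_{i\le j-2}\langle u_i,v_j\rangle^2\Big)^{1/2}\le\Big(\tfrac{100}{99}(s_{j-1}^2+s_j^2)\Big)^{1/2}+\frac\sigma{100}\le2.3s_j.$$
Therefore $\sum_{i<j}\langle u_i,u_j\rangle^2\le2.3^2+1=6.29$.

The Gram matrix $\Gamma$ of $u_1,\dots,u_\nu$ has rank at most $n$. Consequently,
$$\nu^2=(\operatorname{tr}\Gamma)^2\le n\sum_{i,j}\Gamma_{ij}^2\le13.58\,n\nu.\qquad\square$$

## 3. Convergence analysis of Algorithm 1.1

By (2.1), an iterate with a small gap behaves almost like a solution for a limited time. We select such iterates at rapidly increasing distances in the past and apply Lemma 2.2 to them.

**Theorem 3.1.** *Assume P3. Let $N\ge1$, and suppose that $\bar\alpha_N:=\max\{1,\alpha_0,\dots,\alpha_{N-1}\}$ is finite. Then every run of Algorithm 1.1 in $\mathbb R^n$ satisfies*
$$G(x^N)\le52\,B^{1/4}\,\bar\alpha_N^{1/2}\,N^{-2^{-14n-2}}.$$

*Proof.* We may assume that $\delta:=G(x^N)\in(0,1]$. Put
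$$\nu:=14n,\qquad D:=\big\lceil8B(900\bar\alpha_N)^2\delta^{-4}\big\rceil,\qquad T_j:=D^{2^j-1},$$
so that $T_0=1$ and $T_j=DT_{j-1}^2$. We claim that $N<T_\nu$.

Suppose not, and let $k_0:=N$. For $1\le j\le\nu$, the interval $(N-T_j,N-T_{j-1}]$ contains at least $T_j/2$ integers, all of them nonnegative. By Lemma 2.1, one of them, say $k_j$, satisfies
$$G(x^{k_j})\le\sqrt{2B/T_j}\le\delta/2.\tag{3.1}$$
Then $k_0>k_1>\dots>k_\nu$ and $N-k_j<T_j$.

Set $q_j:=x^{k_j}$, and define $a_{ij}$ as in Lemma 2.2. For $i<j$, summing (2.1) with $z=q_j$ over $k_i\le k<k_{i-1}$ gives
$$-a_{ij}\le2\bar\alpha_N(k_{i-1}-k_i)G(q_j).$$
Hence
$$\sum_{i<j}[-a_{ij}]_+\le2\bar\alpha_NT_{j-1}\sqrt{2B/T_j}=\bar\alpha_N\sqrt{8B/D}\le\frac{\delta^2}{900}.$$
By (3.1) and the Lipschitz property of $G$, we have $\|q_j-q_0\|\ge\delta/2$. Thus
$$\|q_j-q_{j-1}\|^2=\|q_j-q_0\|^2+\sum_{i<j}a_{ij}\ge\frac{\delta^2}4-\frac{\delta^2}{900}\ge\frac{\delta^2}9.$$
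So (2.2) holds with $\sigma=\delta/3$ and $\nu=14n$, contradicting Lemma 2.2. This proves the claim.

It follows that
$$N^{2^{-14n}}\le D\le9B(900\bar\alpha_N)^2\delta^{-4}.$$
Solving for $\delta$ gives the result, since $30\sqrt3<52$. □

**Remark 3.2.** Suppose that each $f(\cdot,x)$ is concave. Then Theorem 3.1 also covers Algorithm 1.2 of [2] with exact maximization over $C_k$, even if $C_0\ne K$.

Indeed, let $\rho:=\|x^0\|+2$, $Y:=K\cap\bar{\mathbf B}(0,\rho+1)$ and $\eta:=1/(2\rho+1)$. The iterates have norm at most $\rho$. For $y\in Y$, the point $x^k+\eta(y-x^k)$ lies in $C_k$, so concavity and P1 give $f(y^k,x^k)\ge\eta f(y,x^k)$. The proofs above now apply with $G$ replaced by the restricted gap $\sup_{y\in Y}f(y,\cdot)$.

## 4. Construction of slow runs

Fix an integer $m\ge1$ and $\tau\in(0,1/4]$. Put
$$a:=\min\{1,\underline\alpha\},\qquad b:=a\tau,\qquad c:=b/1000,\qquad\hat\alpha_k:=\min\{\alpha_k,k+1\},$$
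so that $a\le\hat\alpha_k<\infty$. Let
$$X:=\{\xi=(z,t)\in\mathbb R^m_+\times\mathbb R^2_+:\ \|\xi\|\le1/2\}.$$

**Definition 4.1.** A *zigzag* is a finite or infinite sequence $\xi^k=(z^k,g_kd_k)\in X$, where $g_k>0$ and $d_k$ alternates between the two coordinate vectors of $\mathbb R^2$. An index $k$ that has a successor is a *step*, and for each step we put
$$\mu_k(\xi):=\langle\xi^k-\xi^{k+1},\xi-\xi^{k+1}\rangle.$$
The zigzag is *admissible* if, for all steps $k$ and all indices $j$,
$$\|\xi^k-\xi^{k+1}\|\le\tau\hat\alpha_k,\qquad\mu_k(0)<0,\qquad\mu_k(\xi^j)\le\tau\hat\alpha_kg_j.\tag{4.1}$$

Every zigzag satisfies
$$\mu_k(\xi^j)\le\mu_k(0)+\langle z^k-z^{k+1},z^j\rangle+g_kg_j.\tag{4.2}$$

A *saddle problem* is an EP with $K=X\times W$ and
$$f\big((\xi',w'),(\xi,w)\big)=\Phi(\xi,w')-\Phi(\xi',w),\tag{4.3}$$
where $\Phi$ is continuous, convex in $\xi$ and concave in $w$. Such an $f$ satisfies P1 and P2. It is monotone, since $f(x,y)+f(y,x)=0$. If $\Phi$ is affine in each variable, we speak of a *bilinear game*; this is a variational inequality with a skew-symmetric matrix.

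**Lemma 4.2.** *Let $\{\xi^k\}$ be an admissible zigzag.*

(i) *There are a saddle problem in $\mathbb R^{m+4}$ satisfying P3 and an exact run with $G(x^k)\ge g_k/4$ for every step $k$. If the zigzag is finite and the $g_k$ are distinct, then $K$ is compact, $C_0=K$, and $y^k$ is the only maximizer of $f(\cdot,x^k)$ for every step $k$.*

(ii) *If $\tau\le(1-\eta)/4$, there are a bilinear game in $\mathbb R^{2m+5}$ satisfying P3, with $K\subseteq\bar{\mathbf B}(0,1)$, and a run with $G(x^k)\ge g_k/4$ for every step $k$.*

*Proof.* In both parts we take $x^k=(\xi^k,w_*)$ and $x^*=(0,w_*)$ for a fixed $w_*$, so that $\|x^0-x^*\|\le1/2$. We first note that Step 2 produces $x^{k+1}$ whenever
$$f(y^k,x^{k+1})\le0\qquad\text{and}\qquad f(y^k,(\xi,w))\ge\mu_k(\xi)/\hat\alpha_k\ \text{ on }K.\tag{4.4}$$
If $\alpha_k<\infty$, the objective in (1.1) is then at least
$$\frac{\mu_k(\xi)}{\alpha_k}+\frac{\|x-x^k\|^2}{2\alpha_k},$$
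with equality at $x^{k+1}$, and $x^{k+1}$ is the unconstrained minimizer of this quadratic. If $\alpha_k=\infty$, then $x^{k+1}\in L_f(y^k)\subseteq\{\mu_k\le0\}$, and $x^{k+1}$ is the projection of $x^k$ onto that half-space.

(i) Let $\psi(s):=(s+s^2)/4$. For each step $k$ define
$$\phi_k(\xi):=\max\Big\{0,\ \psi(g_k)+\psi'(g_k)\big(\langle d_k,t\rangle-g_k\big),\ \frac{\mu_k(\xi)}{\hat\alpha_k}\Big\}.$$
Define also $\phi_*(\xi):=\frac14\|\xi\|\inf_kg_k$. All these functions are convex, nonnegative and $\frac12$-Lipschitz, and they vanish at $0$. Moreover, $\phi_k(\xi^{k+1})=0$. By (4.1) and the convexity of $\psi$,
$$\phi_j(\xi^k)\le\psi(g_k)=\phi_k(\xi^k)\quad\text{for all }j,\text{ including }j=*.\tag{4.5}$$
If the $g_k$ are distinct, the inequality is strict for $j\ne k$.

Choose points $w_j\in\mathbb R^2$, one for each function, such that each is at distance at least $1$ from the convex hull of the others. In the finite case take the vertices of a large regular polygon centred at $0$. In the infinite case take the points $(10^i,10^{2i})$, $i\ge1$. Let $W$ be their closed convex hull, and put
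$$\Phi(\xi,w):=\sup_\lambda\Big\{\sum_j\lambda_j\phi_j(\xi)-\frac12\Big\|w-\sum_j\lambda_jw_j\Big\|\Big\},$$
where $\lambda$ ranges over the finitely supported probability vectors.

The function $\Phi$ is convex in $\xi$ and $\frac12$-Lipschitz in each variable. It is concave in $w$, because the expression in braces is jointly concave in $(\lambda,w)$. Also, $\Phi(0,\cdot)=0$ on $W$. Since
$$\Big\|w_k-\sum_j\lambda_jw_j\Big\|\ge1-\lambda_k$$
and $0\le\phi_j\le1/4$ on $X$, we have $\Phi(\cdot,w_k)=\phi_k$ for every $k$, including $k=*$.

Define $f$ by (4.3). Then $G(\xi,w_*)=\sup_j\phi_j(\xi)$, so P3 holds. For $y^k:=(0,w_k)$ we have $f(y^k,(\xi,w))=\phi_k(\xi)$. Thus (4.4) holds, and (4.5) gives
$$f(y^k,x^k)=G(x^k)=\psi(g_k)\ge g_k/4.$$

Finally, let the zigzag be finite with distinct $g_k$, and let $(\xi',w')$ maximize $f(\cdot,x^k)$. Then $\phi_*(\xi')=0$, so $\xi'=0$. The supremum defining $\Phi(\xi^k,w')=\psi(g_k)$ is attained, and strictness in (4.5) forces $\lambda_k=1$ and $w'=w_k$. Since $w_*$ is a vertex of the regular polygon, $K\subseteq\bar{\mathbf B}(0,\|x^0\|+1)$, that is, $C_0=K$.

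(ii) Define $v_k\in\mathbb R^{m+2}$ and $h_k\in\mathbb R$ by
$$\ell_k(\xi):=\tfrac14\langle d_k,t\rangle+\mu_k(\xi)/\hat\alpha_k=\langle v_k,\xi\rangle-h_k/2.$$
By (4.1), $\|v_k\|\le1/2$ and $0<h_k\le1/4$. Let $W$ be the closed convex hull of $w_*:=0$ and the points $w_k:=(v_k,h_k)$, and let
$$\Phi(\xi,(v,h)):=\langle v,\xi\rangle-h/2.$$
Then $K\subseteq\bar{\mathbf B}(0,1)$ and $f(y,x)=\langle F(y),x-y\rangle$, where $F(\xi,v,h)=(v,-\xi,1/2)$ has norm less than $1$ on $K$.

We have $G(\xi,0)=\sup_j[\ell_j(\xi)]_+$. Hence P3 holds, and $G(x^k)\le(\frac14+\tau)g_k$ by (4.1). For $y^k:=(0,w_k)$,
$$f(y^k,(\xi,v,h))=\ell_k(\xi)+h/2.$$
Since $t\ge0$ and $h\ge0$ on $K$, this gives (4.4). It also gives
$$f(y^k,x^k)\ge g_k/4\ge\frac{G(x^k)}{2-\eta}\ge\eta\,G(x^k).\qquad\square$$

We now build zigzags along which $g_k$ grows. The idea is to increase $g_k$ each time the point has turned into a new coordinate direction. The iterates with much smaller gaps are then orthogonal to the motion and do not restrict it.

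Let $A\ge1$, $\theta\in(0,1]$, $r\in(0,1/4]$, and let $N\ge1$ be an integer such that
$$NA^2\le(A/\theta)^{2^{m+1}}.\tag{4.6}$$
Put $\epsilon_i:=c\,2^{-i}A(\theta/A)^{2^i}$ for $0\le i\le m$. Then
$$\epsilon_0=c\theta,\qquad A\epsilon_{i+1}\le\epsilon_i/2,\qquad\epsilon_i^2=c\,2^{1-i}A\epsilon_{i+1},\qquad N\epsilon_m^2\le c^2.\tag{4.7}$$

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. We assign a level $i(k)$ and a unit vector $\omega_k$ to each $k\ge0$, in the following order.

- The indices $0,\dots,N$ have level $m$, and $\omega_k=e_m$.
- For $i=m-1,\dots,1$, the next $M_i:=\lceil32/(bA\epsilon_{i+1})\rceil$ indices have level $i$. Their vectors traverse the quarter circle from $e_{i+1}$ (excluded) to $e_i$ (included) in equal angles.
- All remaining indices have level $0$, and $\omega_k=e_1$.

The *block* with these parameters is the zigzag
$$\xi^k:=r_k(\omega_k,\epsilon_{i(k)}d_k),\qquad r_0:=r,\qquad r_{k+1}:=(1-2\epsilon_{i(k+1)}^2)r_k.$$
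Thus $g_k=r_k\epsilon_{i(k)}\le c$ and $\|\xi^k\|\le2r_k$. The *peak* of the block is its first index of level $0$, which is greater than $N$.

**Lemma 4.3.** *A block has the following properties.*

(i) *$\|\xi^k-\xi^{k+1}\|\le b$ and $\mu_k(0)\le-\frac12\epsilon_{i(k+1)}^2r_kr_{k+1}$ for all $k$.*

(ii) *For all $j$, we have $\mu_k(\xi^j)\le bg_j$ if $k<N$, and $\mu_k(\xi^j)\le bAg_j$ if $k\ge N$.*

(iii) *Up to the index following the peak, $r_k\ge0.85r$ and the $g_k$ are distinct. In particular, $g_k/4\ge cr\theta/5$ at the peak.*

*Proof.* Fix $k$ and let $i:=i(k+1)$. If $i\in\{0,m\}$, then $\omega_k=\omega_{k+1}$. Otherwise,
$$\|\omega_k-\omega_{k+1}\|\le2/M_i\le bA\epsilon_{i+1}/16\le\epsilon_i.$$
Using $\|z^k-z^{k+1}\|\le\|\omega_k-\omega_{k+1}\|+2\epsilon_i^2$ and (4.7), we get
$$\|z^k-z^{k+1}\|\le\begin{cases}bA\epsilon_{i+1}/8,&i<m,\\2c\epsilon_m,&i=m.\end{cases}\tag{4.8}$$
Both bounds are at most $c$, so $\|\xi^k-\xi^{k+1}\|\le3c\le b$. Since $d_k\perp d_{k+1}$ and $\langle\omega_k,\omega_{k+1}\rangle\ge1-\epsilon_i^2/2$,
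$$\mu_k(0)=r_kr_{k+1}\big[(1-2\epsilon_i^2)(1+\epsilon_i^2)-\langle\omega_k,\omega_{k+1}\rangle\big]\le-\tfrac12\epsilon_i^2r_kr_{k+1}.$$
This proves (i).

For (ii) we use (4.2). If $k<N$, then $i=m$. As $g_j\ge r_j\epsilon_m$, (4.8) gives $\mu_k(\xi^j)\le3cg_j\le bg_j$.

Now let $k\ge N$, so that $i<m$. The vector $z^k-z^{k+1}$ lies in $\operatorname{span}\{e_i,e_{i+1}\}$, where $e_0:=0$. If $i(j)\ge i+2$, it is orthogonal to $z^j$, and so $\mu_k(\xi^j)\le cg_j$. If $i(j)\le i+1$, then $g_j\ge r_j\epsilon_{i+1}$, and (4.8) gives
$$\mu_k(\xi^j)\le(bA/8+c)g_j\le bAg_j.$$

For (iii), note that $M_i\le33/(bA\epsilon_{i+1})$. Up to the index following the peak, (4.7) therefore gives
$$1-\frac{r_k}r\le2N\epsilon_m^2+\sum_{i=1}^{m-1}2M_i\epsilon_i^2+4\epsilon_0^2\le6c^2+\frac{132c}b\sum_{i\ge1}2^{-i}<0.15.$$
Within a level the $g_k$ decrease strictly. At different levels they differ, because $\epsilon_{i+1}\le\epsilon_i/2$. □

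Call a block *compatible* if either $A=1$, or $\{\alpha_k\}$ is nondecreasing and $\hat\alpha_N\ge A$. By Lemma 4.3, a compatible block satisfies (4.1), and it still does so when its indices are shifted forward. The same is true after reversing the order of $e_1,\dots,e_m$ or exchanging the two coordinates of $\mathbb R^2$. We call the resulting zigzags blocks as well.

**Lemma 4.4.** *Suppose that an infinite admissible zigzag consists, from some index on, of the level $0$ points of a block. For every sufficiently large $p$ there is $r'\in(0,1/4]$ with the following property: $\xi^0,\dots,\xi^p$, followed by any suitably oriented compatible block of initial radius $r'$, is admissible.*

*Proof.* The tail has the form $\xi^k=r_k(e,\epsilon d_k)$, where $r_{k+1}=(1-2\epsilon^2)r_k$ and $e\in\{e_1,e_m\}$. On it, $r_k\to0$ and $g_k/\|\xi^k\|$ is constant. For large $p$, the number $r:=r_p$ therefore has two properties:

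- each of the finitely many $\mu_k$ preceding the tail is negative on $\bar{\mathbf B}(0,r)$;
- $4r\|\xi^j\|\le bg_j$ for all $j\le p$, and in particular $4r\le b$.

Let $r':=r/4$. Orient the new block so that its initial direction is $e$ and the $d_k$ continue to alternate. The new points satisfy $\|z^j\|=r_j\le r'$ and $\|\xi^j\|\le r/2$. Since $b\le\tau\hat\alpha_k$, it suffices to verify the remaining inequalities of (4.1) with $b$ in place of $\tau\hat\alpha_k$. There are three cases.

*Steps $k<p$ and points $j>p$.* Before the tail, $\mu_k(\xi^j)<0$. In the tail, $r_j\le r_{k+1}/4$, so (4.2) and Lemma 4.3(i) give
$$\mu_k(\xi^j)\le-\tfrac12\epsilon^2r_kr_{k+1}+2\epsilon^2r_kr_j+cg_j\le cg_j.$$

*The step $p$ and points $j>p$.* Let $\epsilon'$ be the number $\epsilon_m$ of the new block. Then $g_{p+1}=\epsilon'r'$, $g_j\ge\epsilon'r_j$, and
$$\mu_p(0)=-3r'^2+g_{p+1}^2<0.$$
Moreover,
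$$g_{p+1}^2=\epsilon'g_{p+1}(r'-r_j)+g_{p+1}\epsilon'r_j\le3r'(r'-r_j)+cg_j.$$
Hence (4.2) gives
$$\mu_p(\xi^j)\le-3r'(r'-r_j)+g_{p+1}^2+cg_j\le2cg_j.$$

*Steps $k\ge p$ and points $j\le p$.* These steps have length at most $4r\le b$ and satisfy $\mu_k(0)<0$. Thus $\mu_k(\xi^j)\le4r\|\xi^j\|\le bg_j$. □

## 5. Lower bounds and the choice of the parameters

The first theorem shows that the exponent in Theorem 3.1 must be exponentially small in $n$. Recall that $a=\min\{1,\underline\alpha\}$.

**Theorem 5.1.** *Let $n\ge5$ and $\underline\alpha>0$.*

(i) *For each $N\ge1$ there is a saddle problem in $\mathbb R^n$ satisfying P3, with $K$ compact and $C_0=K$, whose exact run is uniquely determined up to time $N$ and satisfies*
$$G(x^N)\ge10^{-5}a\,N^{-2^{3-n}}.$$

(ii) *For each positive sequence $\delta_k\to0$ there are a saddle problem in $\mathbb R^n$ satisfying P3 and an exact run with $G(x^k)\ge\delta_kk^{-2^{3-n}}$ for infinitely many $k$.*

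*If $\eta<1$, both inequalities also hold for suitable runs on bilinear games in $\mathbb R^{2n-3}$ that satisfy P3 and $K\subseteq\bar{\mathbf B}(0,1)$, with $a$ replaced by $(1-\eta)a$ in* (i).

*Proof.* Let $m:=n-4$ and $\tau:=1/4$. For any $N$, the values $A=1$ and $\theta=N^{-2^{3-n}}$ satisfy (4.6).

(i) Take this block with $r=1/4$. Delete the points after the successor of the peak, and delete initial points until the peak has index $N$. Since $A=1$, Lemma 4.3 shows that the resulting zigzag is admissible, with distinct $g_k$. Lemma 4.2(i) then gives
$$G(x^N)\ge c\theta/20=a\theta/80000.$$

(ii) Start with any block having $A=1$, and apply Lemma 4.4 repeatedly, always cutting after the latest peak. At each stage $r'$ is fixed before the new block is chosen. Choose the new value of $N$ so large that $\delta_k\le cr'/5$ for all $k\ge N$. The new peak has an index $k>N$, and Lemma 4.3(iii) gives
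$$g_k/4\ge(cr'/5)N^{-2^{3-n}}\ge\delta_kk^{-2^{3-n}}.$$
Each initial segment is eventually left unchanged, and each inequality in (4.1) involves finitely many points. Hence the limiting zigzag is admissible, and Lemma 4.2(i) applies.

For bilinear games, take $\tau:=(1-\eta)/4$ and use Lemma 4.2(ii). □

Theorems 3.1 and 5.1 prove statement (a) of the introduction. We now prove statement (b).

**Theorem 5.2.** *Let $\{\alpha_k\}\subseteq(0,+\infty]$ be nondecreasing. Exactly one of the following holds.*

(i) *$\log\alpha_k/\log k\to0$. Then $E_n(N)=O\big(N^{-2^{-14n-3}}\big)$ for every $n$.*

(ii) *For some $n\ge5$ we have $\alpha_N\ge N^{1/(2^{n-3}-2)}$ for infinitely many $N$. For any such $n$ and any positive sequence $\delta_k\to0$, there are a saddle problem in $\mathbb R^n$ satisfying P3 and an exact run with*
$$G(x^k)\ge\delta_k\quad\text{for infinitely many }k.$$
*In particular, $E_n(N)\not\to0$. If $\eta<1$, the same inequality holds for a suitable run on a bilinear game in $\mathbb R^{2n-3}$ that satisfies P3 and $K\subseteq\bar{\mathbf B}(0,1)$.*

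*Proof.* Since $\alpha_k\ge\alpha_0>0$, the growth conditions in (i) and (ii) are complementary. In case (i) we have $\bar\alpha_N=N^{o(1)}$, and Theorem 3.1 gives the conclusion.

In case (ii), let $m:=n-4$ and $s:=1/(2^{m+1}-2)\le1/2$. If $\alpha_N\ge N^s$, then $\theta=1$ and $A=N^s$ satisfy (4.6) and $\hat\alpha_N\ge A$, so they define a compatible block.

Repeat the construction in Theorem 5.1(ii) with these blocks. At each stage choose such an $N$ large enough that $\delta_k\le cr'/5$ for all $k\ge N$. At the new peak, $g_k/4\ge cr'/5\ge\delta_k$. Now apply Lemma 4.2(i) with $\tau=1/4$, or Lemma 4.2(ii) with $\tau=(1-\eta)/4$.

If $E_n(N)$ tended to zero, the choice $\delta_k=E_n(k)+1/(k+1)$ would give a contradiction. □

**Remark 5.3.** For the projection method, $\alpha_k\equiv\infty$, case (ii) holds with $n=5$.

A finite version needs no choice among maximizers. Take a single block with $m=1$, $\theta=1$, $A=\sqrt N$ and $r=\tau=1/4$, and cut it after the successor of its peak. Lemma 4.2(i) gives a compact problem in $\mathbb R^5$ with $C_0=K$. On it, the exact unrelaxed method of [7] has a uniquely determined trajectory up to time $N+1$, and $G(x^{N+1})\ge10^{-5}$.

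Moreover, each $\phi_k$ in Lemma 4.2(i) is a minorant of $\sup_j\phi_j$ that is tight at $\xi^k$, and $\xi^{k+1}$ is the projection of $\xi^k$ onto $\{\phi_k\le0\}$. Hence the objective values of the Polyak minorant method [5] can also converge arbitrarily slowly along a subsequence, for Lipschitz convex functions on $\mathbb R^3$.

The results, all under P3, have the following consequences.

- The proximal term provides a uniform rate for the current iterate in each dimension, while the projection provides none from dimension five on. Parameters growing like any positive power of $k$ lose this guarantee in some dimension. This limits the preference for large parameters suggested by the experiments in [2].

- For bounded parameters, at most $B\varepsilon^{-2}$ iterates have gap at least $\varepsilon$. Yet, for $n\ge5$ and small $\varepsilon$, the last such iterate can occur as late as $\varepsilon^{-2^{\Theta(n)}}$, and no later. There is no dimension-free rate, because $E_n(N)\ge10^{-5}a/2$ once $N\ge4$ and $n\ge\max\{5,\,3+\log_2\log_2N\}$.

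- We have not determined the best constant in the exponent $2^{-\Theta(n)}$. Nor have we shown that the lower bounds for bilinear games persist under exact control.
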